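\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\tL}{\tilde L}
\newcommand{\Lt}{\mathscr L_2}
\newcommand{\D}{\mathsf D}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\trace}{tr}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\textbf{Scale-free Synchronization of Non-introspective Agents with Uncertain Saturating Actuators -- Limits of Linear Protocols and an Adaptive Design}}
\author{Claude}
\date{Autonomous unpublished manuscript}

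\begin{document}
\maketitle

\begin{abstract}
This paper determines how much actuator uncertainty a synchronization protocol can tolerate when the network is unknown. The agents are identical, non-introspective, stabilizable and detectable. Their eigenvalues lie in the closed left half plane, with at least one on the imaginary axis. Consider identical linear time-invariant controllers of order $n_c$ that may exchange information but do not measure the actuator output. Over all weighted directed networks of $N$ agents reachable from the exosystem, their relative $H_\infty$ robustness margin is at most $\pi(n+n_c)/(N-1)$, where $n$ is the order of an agent. A matching design shows that the best margin is $\min\{1,n_c/N\}$ up to constant factors, once $n_c$ exceeds a threshold. The constants and the threshold depend only on the agent model. Moreover, every scale-free linear protocol is destabilized by arbitrarily small input delays if the agents have an undamped oscillatory mode, and by arbitrarily small gain errors if they have one input and a multiple eigenvalue at zero. In contrast, one adaptive protocol of order at most $2n+1$ achieves global regulated state synchronization under input saturation on every such network, for all stable linear actuators with relative error below one.
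\end{abstract}

\section{Introduction}

Classical synchronization protocols for multi-agent systems (MAS) are tuned using bounds on the Laplacian spectrum, see for instance \cite{seo}. Scale-free design asks for one protocol, computed from the agent model alone, that works on networks of every size. Liu, Saberi, Stoorvogel and Nojavanzadeh \cite{source} obtained such protocols for non-introspective agents with input saturation by letting the controllers exchange internal variables. Further designs of this kind appear in \cite{linear,delayc,delayd}. Serial consensus \cite{serial,comp} uses communication for the same purpose for chains of integrators.

The protocols of \cite{source} run a copy of the agent model, driven by the commanded input. A physical actuator has a slightly wrong gain and some lag. On a fixed network a small enough error is harmless. The purpose of scale-free design, however, requires the tolerable error to be independent of the network. We ask whether this can be achieved.

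Earlier work answers related questions. Robustness margins of protocols tuned to the Laplacian spectrum are computed in \cite{ttm}. Static relative feedback for chains of integrators can lose stability on large networks even when the model is exact, see \cite{studli} for rings and \cite{tbs} for general families of graphs. Additional communication removes that obstruction, and \cite{serial} contains robustness results for symmetric Laplacians. The paper \cite{barkai} shows that transmission delays can destroy a periodic synchronized trajectory. Actuator errors leave the synchronized trajectory intact, and the issue is its stability. Scale-free designs for unknown input delays are given in \cite{delayc,delayd}, but there the delayed input itself is supplied to the protocol, see \cite[eq.~(12)]{delayd}. Adaptation has been used against unknown graphs \cite{li} and, for a single plant, against an unknown delay \cite{wei}. We know of no earlier bound on the margin that holds for all linear protocols with information exchange.

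Under Assumption~\ref{ass} below we prove the following.
\begin{itemize}
\item No linear protocol has a positive margin independent of the network. On $N$ agents with arbitrary edge weights, a protocol of order $n_c$ has margin at most $\pi(n+n_c)/(N-1)$ (Theorem~\ref{th1}). For oscillatory agents, and for single-input agents with a multiple eigenvalue at zero, delays or constant gain errors already cause instability on networks with fixed weights (Theorem~\ref{th2}).
\item The bound has the right order in both $N$ and $n_c$, for $n_c$ above a model-dependent threshold (Theorem~\ref{th3} and Corollary~\ref{cor}). Thus a small margin that does not shrink with $N$ requires, and is achieved by, linear controllers of order proportional to $N$.
\item An adaptive protocol of fixed order achieves global synchronization under saturation on every network. It tolerates all stable linear actuators that satisfy a phase condition at the undamped frequencies of the agent (Theorem~\ref{th4}).
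\end{itemize}
The polygon argument in Lemma~\ref{resolvent} goes back to Dmitriev and Dynkin \cite{dd}, who used it to locate eigenvalues. The linear design combines the observer of \cite{source}, the low gain of \cite{zdl}, and the idea from \cite{serial} of building the closed loop from first-order consensus systems.

\subsection*{Notations and definitions}

We write $\jmath=\sqrt{-1}$, and $\|\cdot\|$ for the Euclidean and the induced norm. For constant vectors and matrices, $\|\cdot\|_\infty$ is the maximum norm and the maximal absolute row sum. The $\Lt$ norm of a signal on $[0,T]$ is $\|\cdot\|_T$. A nonnegative matrix is substochastic if its row sums are at most one.

A directed graph has weights $a_{ij}\ge0$ with $a_{ii}=0$, where $a_{ij}>0$ indicates an edge from $j$ to $i$. Its Laplacian $L$ is given by $(L\xi)_i=\sum_ja_{ij}(\xi_i-\xi_j)$. A signal without agent index is the stacked signal. Matrices of size $N\times N$ associated with the network act on the agent index, and model matrices act agent by agent. These actions commute, and we omit the Kronecker products.

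\section{Problem formulation}

The agents and the exosystem are
\begin{equation}\label{agent}
\dot x_i=Ax_i+B\bar u_i,\quad y_i=Cx_i\quad(i=1,\dots,N),\qquad \dot x_r=Ax_r,\quad y_r=Cx_r,
\end{equation}
with $x_i\in\R^n$ and $\bar u_i\in\R^m$. The command $u_i$ passes through a saturation and an unknown actuator:
\begin{equation}\label{act}
\bar u_i=G_i\,\sigma(u_i)+\bar u_i^0 .
\end{equation}
Here $\sigma$ clips each component to $[-1,1]$. The operator $G_i$ is convolution with a finite real matrix measure on $[0,\infty)$, with transfer matrix $G_i(s)$. The signal $\bar u_i^0\in\Lt$ is the response to the initial state of the actuator. This covers gains, delays and stable proper rational dynamics. The case in \cite{source} is $G_i=I$, $\bar u_i^0=0$.

\begin{assumption}\label{ass}
$(A,B)$ is stabilizable and $(C,A)$ is detectable. The eigenvalues of $A$ lie in the closed left half plane, and at least one lies on the imaginary axis.
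\end{assumption}

The last condition only excludes the case in which $u_i=0$ solves the problem.

A network consists of a graph and a root set $\mathscr C$ with indicator $\iota_i$. Let $\mathbb G^N$ be the set of networks with $N$ nodes in which every node can be reached from $\mathscr C$. As in \cite{source}, the edge weights are arbitrary positive numbers. The eigenvalues of $\tL=L+\diag\{\iota_i\}$ then have positive real parts. With $\tilde x_i=x_i-x_r$, agent $i$ measures
\[
\bar\zeta_i=\sum_ja_{ij}(y_i-y_j)+\iota_i(y_i-y_r)=(\tL C\tilde x)_i .
\]
The additional information exchange gives it $(\tL\xi)_i$, where $\xi_j$ is produced by controller $j$. Neither $y_i$ nor $\bar u_i$ is measured. Regulated state synchronization means $\tilde x_i\to0$ for all $i$.

For a real polynomial matrix $X(\lambda)=\sum_lX_l\lambda^l$ put $X(\tL)=\sum_l\tL^l\otimes X_l$. A \emph{linear protocol of order $n_c$} is
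\begin{equation}\label{lin}
\dot x_c=A_c(\tL)x_c+B_c(\tL)\bar\zeta,\qquad u=F_c(\tL)x_c+D_c(\tL)\bar\zeta,\qquad x_{c,i}\in\R^{n_c},
\end{equation}
with polynomial matrices of any degree. This includes the linear protocols of \cite{source}, and it also allows instantaneous relaying over any fixed number of hops.

Near the synchronized motion the saturation is inactive. The \emph{linear loop} is the closed loop in the variables $\tilde x$, $x_c$ and the actuator states, with $\sigma$ removed. It is \emph{stable} if it is exponentially stable, and \emph{exponentially unstable} if it has a characteristic root with positive real part.

\begin{definition}
A linear protocol is \emph{scale-free} if its linear loop with $G_i=I$ is stable for all $N$ and all networks in $\mathbb G^N$. The \emph{margin} $\delta_N$ of a linear protocol is the supremum of all $\delta\ge0$ such that the linear loop is stable for every network in $\mathbb G^N$ and all stable proper real-rational $G_i$ with $\|G_i-I\|_{H_\infty}<\delta$.
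\end{definition}

The choice $G_i=0$ shows that $\delta_N\le1$.

\begin{problem}\label{p1}
Determine $\delta^*(N,n_c)$, the supremum of $\delta_N$ over all linear protocols of order at most $n_c$, up to factors depending only on $(A,B,C)$.
\end{problem}

\begin{problem}\label{p2}
Using only $(A,B,C)$, find a nonlinear protocol that achieves regulated state synchronization of \eqref{agent}--\eqref{act} for all $N$, all networks in $\mathbb G^N$, all actuators with $\|G_i-I\|_{H_\infty}<1$, and all initial conditions.
\end{problem}

\section{Limitations of linear protocols in presence of actuator uncertainty}

\subsection{An upper bound on the margin}

\begin{theorem}\label{th1}
Let Assumption~\ref{ass} hold and let $N\ge2$. Every linear protocol of order $n_c$ satisfies
\[
\delta_N\le\frac{\pi(n+n_c)}{N-1}.
\]
\end{theorem}

The protocol may have been designed with knowledge of $N$. For $\lambda\in\mathbb C$ and $G\in\mathbb C^{m\times m}$ define
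\[
\mathcal M(\lambda,G)=\begin{pmatrix}A+\lambda BGD_c(\lambda)C&BGF_c(\lambda)\\ \lambda B_c(\lambda)C&A_c(\lambda)\end{pmatrix},\qquad p(s,\lambda,G)=\det(sI-\mathcal M(\lambda,G)).
\]
Suppose all agents have the same actuator $G(s)$. Triangularizing $\tL$ shows that the characteristic roots in $\re s\ge0$ are the zeros of $p(s,\lambda,G(s))$, with $\lambda$ ranging over the eigenvalues of $\tL$. We also have
\begin{equation}\label{T}
p(s,\lambda,I+\Delta)=p(s,\lambda,I)\det(I-\Delta T(s,\lambda)),
\end{equation}
where $T=\begin{pmatrix}\lambda D_cC&F_c\end{pmatrix}(sI-\mathcal M(\lambda,I))^{-1}\col(B,0)$.

Fix an eigenvalue $\jmath\omega$ of $A$. The polynomial $p(s,0,G)=\det(sI-A)\det(sI-A_c(0))$ does not depend on $G$. Write
\begin{equation}\label{d}
p(\jmath\omega+z,0,G)=z^d(U_0+O(z)),\qquad U_0\neq0,\quad 1\le d\le n+n_c .
\end{equation}
We need a sector version of a standard fact on stable polynomials, see \cite{bkps} for the local theory.

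\begin{lemma}\label{local}
Let $f(z,\lambda)$ be entire, with $f(z,0)=z^d(U_0+O(z))$ and $U_0\ne0$. Let $0<\psi\le\pi/2$. Suppose that for each $\varphi\in(-\psi,\psi)$ and all sufficiently small $\rho>0$, the function $f(\cdot,\rho e^{\jmath\varphi})$ has no zero in $\re z>0$. Then the Taylor series of $f$ has no term of total degree less than $d$. If $\psi=\pi/2$, its part of degree $d$ is $U_0\prod_{l=1}^d(z+c_l\lambda)$ with real $c_l\ge0$.
\end{lemma}

\begin{proof}
By Weierstrass preparation, $f$ is locally a unit times $z^d+\sum_{l=1}^dw_l(\lambda)z^{d-l}$, with $w_l(0)=0$. Let $\mu=\min_l(\operatorname{ord}w_l)/l$ and suppose $\mu<1$. Substitute $z=\lambda^\mu\zeta$, divide by $\lambda^{d\mu}$ and let $\lambda\to0$. The limit is a monic polynomial, different from $\zeta^d$, without a term in $\zeta^{d-1}$. Its roots $\zeta_l$ sum to zero and are not all zero.

Choose $\varphi\in(-\psi,\psi)$ so that the numbers $e^{\jmath\mu\varphi}\zeta_l$ are not all on the imaginary axis. One of them then has positive real part, which contradicts the hypothesis. Hence $\mu\ge1$, and the first claim follows.

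The part of degree $d$ factors as $U_0\prod(z+c_l\lambda)$, and the small zeros of $f$ are $-c_l\lambda+o(\lambda)$. If $\psi=\pi/2$, then $\re(c_l\lambda)\ge0$ whenever $\re\lambda>0$. Thus $c_l\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}]
Since $\delta_N\le1$, we may assume $N\ge5$. Let $0<\delta<\delta'<\delta_N$.

\emph{Step 1: the networks.} Let agent 1 be the only root, with no incoming edge. Let the other agents form a directed ring with weight $a\ge0$, and give each of them an edge of weight $a'>0$ from agent 1. Then $a'+a(1-e^{\pm2\pi\jmath/(N-1)})$ are eigenvalues of $\tL$. These numbers cover the sector
\begin{equation}\label{sector}
\lambda\ne0,\qquad|\arg\lambda|<\psi_N:=\frac\pi2-\frac\pi{N-1}.
\end{equation}

\emph{Step 2: complex gains.} Fix $\lambda$ in \eqref{sector}. Then $\mathcal M(\lambda,I)$ is Hurwitz. Suppose $\|T(\jmath\nu,\lambda)\|>1/\delta'$ for a real $\nu\ne0$. A complex rank-one matrix $\Delta$ of norm less than $\delta'$ then makes $I-\Delta T(\jmath\nu,\lambda)$ singular. This matrix is the value at $\jmath\nu$ of a stable real-rational matrix with the same $H_\infty$ norm: replace each entry of its two factors by a real multiple of an all-pass function of order at most one, as in the small gain theorem \cite{zdg}. This contradicts $\delta'<\delta_N$.

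By the maximum principle, $\|T(s,\lambda)\|\le1/\delta'$ for $\re s\ge0$. By \eqref{T}, $\mathcal M(\lambda,G)$ is therefore Hurwitz for every complex $G$ with $\|G-I\|\le\delta$.

\emph{Step 3: the product of the slow roots.} Let $w^*A=\jmath\omega w^*$ with $w\ne0$. By stabilizability, $b=B\T w/\|B\T w\|$ is well defined. Put $G_g=I+(g-1)bb^*$. Since $bb^*$ has rank one, $p(s,\lambda,G_g)$ is affine in $g$. Since $w^*BG_0=0$, we have $p(\jmath\omega,\lambda,G_0)=0$ for all $\lambda$. Hence
\begin{equation}\label{kappa}
p(\jmath\omega,\lambda,G_g)=g\,p(\jmath\omega,\lambda,I)=g\lambda^\kappa(\beta+O(\lambda)),\qquad\beta\ne0,
\end{equation}
and Lemma~\ref{local} gives $\kappa\ge d$. For small $\lambda$, exactly $d$ roots $\jmath\omega+z_l$ of $p(\cdot,\lambda,G_g)$ lie near $\jmath\omega$. By \eqref{d} and \eqref{kappa},
\[
\prod_{l=1}^d(-z_l)=g\lambda^\kappa(\beta/U_0+o(1))\qquad(\lambda\to0),
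\]
uniformly for $|g-1|\le\delta$.

\emph{Step 4: counting phase.} For $\lambda$ in \eqref{sector} and $|g-1|\le\delta$, every $-z_l$ has positive real part. The sum of their principal arguments is thus a continuous argument of the product, with values in $(-d\pi/2,d\pi/2)$. Fix $\psi<\psi_N$. Move $\lambda$ along a small circle from argument $-\psi$ to $\psi$, and move $g$ within its disc from argument $-\arcsin\delta$ to $\arcsin\delta$. Letting the radius of the circle tend to zero gives
\begin{equation}\label{phase}
2\kappa\psi+2\arcsin\delta\le d\pi .
\end{equation}
With $\kappa\ge d$ and $\psi\to\psi_N$ we obtain $\delta\le\arcsin\delta\le\pi d/(N-1)$.
\end{proof}

For a scale-free protocol, Steps 3 and 4 apply with $g=1$ and every $\psi<\pi/2$. Then \eqref{phase} with $\delta=0$ gives
\begin{equation}\label{kd}
\kappa=d .
\end{equation}

\subsection{Input delays and gain errors}

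The preceding proof uses small weights and dynamic uncertainty. We now show instability with fixed weights and elementary errors. Let $\mathcal R_M$ consist of a directed ring of $M$ agents and one further agent, the root, which has no incoming edge and one edge into the ring. All weights are one.

\begin{theorem}\label{th2}
Let Assumption~\ref{ass} hold and consider any scale-free linear protocol.
\begin{enumerate}
\item[(a)] Suppose $A$ has an eigenvalue $\jmath\omega\ne0$. For every $\tau>0$ outside a locally finite subset of $[0,\infty)$, and in particular for every small $\tau>0$, the linear loop on $\mathcal R_M$ with $G_i=e^{-s\tau}I$ is exponentially unstable for all large $M$.
\item[(b)] Suppose $m=1$ and zero is a multiple eigenvalue of $A$. For every $\delta>0$ there are arbitrarily large networks and constant gains $G_i\in(1-\delta,1+\delta)$ for which the linear loop is exponentially unstable. Each agent has at most three incoming edges, and the weights take at most two values, independent of the network size.
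\end{enumerate}
\end{theorem}

Among single-input agents, the theorem omits only those whose sole eigenvalue on the imaginary axis is a simple zero. Let $R_M$ be the block of $\tL$ that belongs to the ring in $\mathcal R_M$.

\begin{lemma}\label{ring}
Let $F(s,\lambda)$ be entire. Suppose its zeros with $\re s\ge0$ and $|\lambda-1|\le1$ form a bounded set, and one of them has $\re s>0$. Then, for all large $M$, $F$ has a zero with $\re s>0$ and $\lambda$ an eigenvalue of $R_M$.
\end{lemma}

\begin{proof}
Take a zero $(s_1,\lambda_1)$ in this compact set with maximal $\re s_1$. If $|\lambda_1-1|<1$ and $F(s_1,\cdot)\not\equiv0$, Hurwitz's theorem gives a zero $(s_1+\eta,\lambda)$ in the set for small $\eta>0$, which is impossible. So we may take $|\lambda_1-1|=1$. By Hurwitz's theorem again, $F(\cdot,\lambda)$ has a zero in $\re s>0$ for every $\lambda$ near $\lambda_1$. We may therefore also assume $\lambda_1\ne2$.

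The eigenvalues of $R_M$ solve $(1-\lambda)^{M-1}(2-\lambda)=1$. Choose $(M-1)$th roots of unity $\zeta_M\to1-\lambda_1$ and substitute $1-\lambda=\zeta_Me^{w/(M-1)}$. The equation converges locally uniformly to $e^w(2-\lambda_1)=1$, which is solvable. Hence $R_M$ has eigenvalues converging to $\lambda_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
In each use of Lemma~\ref{ring} the boundedness hypothesis holds, because $s$ is an eigenvalue of a uniformly bounded matrix.

(a) Let $\gamma(g)$ be the coefficient of $\lambda^d$ in $p(\jmath\omega,\lambda,gI)/U_0$. It is a polynomial with $\gamma(0)=0$, and $\gamma(1)\ne0$ by \eqref{kd}. Thus $\im\gamma(e^{-\jmath\omega\tau})$ is a nonzero trigonometric polynomial in $\tau$. If it does not vanish at $\tau$, Lemma~\ref{local} shows that $p(s,\lambda,e^{-s\tau}I)$ has a zero with $\re s>0$ and $|\lambda-1|\le1$. Apply Lemma~\ref{ring}.

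(b) Take $\omega=0$ and $\delta<1$. If $p(s,\lambda,g)$ has a zero with $\re s>0$ and $|\lambda-1|\le1$ for some $g\in(1-\delta,1+\delta)$, Lemma~\ref{ring} finishes the proof. Otherwise Lemma~\ref{local} applies with $\psi=\pi/2$ for all these $g$.

Write $p^g=p(\cdot,\cdot,g)$, which is affine in $g$. Then $p^0$ and $p^1$ have no terms of degree less than $d$. Let $\bar p^0,\bar p^1$ be their parts of degree $d$. By \eqref{kd}, $\bar p^1=U_0\prod(s+c_l\lambda)$ with all $c_l>0$. Also $s^2$ divides $p^0=\det(sI-A)\det(sI-A_c(\lambda))$. Hence the real rational function
\[
\vartheta(z)=1-\bar p^0(1,z)/\bar p^1(1,z)
\]
has only real poles, satisfies $\vartheta(0)=0$, and equals $1+O(z^{-2})$ at infinity.

By Lemma~\ref{local}, $1+\eta\vartheta$ has only real zeros for all small real $\eta$. A multiple pole would produce nonreal zeros for one sign of $\eta$, so all poles are simple. There is at least one pole, and the residues sum to zero. Let $z_0$ be the largest pole, with residue $\varrho$. Some pole $z_0-x$, $x>0$, has a residue of the opposite sign. Since $z_0+x$ is not a pole,
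\[
\Sigma:=\vartheta(z_0-x+\jmath y)+\vartheta(z_0+x+\jmath y)\quad\text{satisfies}\quad\varrho\im\Sigma>0
\]
for small $y>0$. Take $y=x\tan(\pi/r)$ with a large integer $r$.

Let $H$ be the Laplacian of a directed ring with $r$ nodes and weight $x/\sin(2\pi/r)$. Its orthonormal Fourier eigenvectors $f_0,f_{\pm1}$ have eigenvalues $0$ and $y\pm\jmath x$, and all its eigenvalues except the simple zero have positive real part. The matrix $D=\diag\{\cos(2\pi l/r)\}$ satisfies $Df_0=(f_1+f_{-1})/2$. Consider
\[
h(z)=\det\big(I+\eta D\,\vartheta(zI+\jmath H)\big),\qquad0<\eta<\delta .
\]
This function is analytic in $\im z>0$ and has the nonzero limit $\det(I+\eta D)$ at infinity. Near $z_0$ write $\vartheta(zI+\jmath H)=\vartheta(z)f_0f_0^*+\Theta(z)$ with $\Theta$ analytic. Since $f_0^*Df_0=0$, the rank-one determinant formula turns $h(z)=0$ into
\[
1/\vartheta(z)=\eta^2f_0^*D\Theta(z)Df_0+O(\eta^3).
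\]
The implicit function theorem gives a zero $z_*=z_0+\eta^2\varrho\Sigma/4+O(\eta^3)$. Fix $\eta$ so small that $\im z_*>0$.

For $\theta>0$, let $F(s,\lambda)$ be the characteristic polynomial of the linear loop with $\tL$ replaced by $\lambda I+\theta H$ and with gains $I+\eta D$. As in \eqref{T}, it is the nominal polynomial times $\det(I-\eta D\,T(s,\lambda I+\theta H))$, where $-T=1-p^0/p^1$. Evaluate this determinant at $(\theta(\theta-\jmath),\theta\lambda)$. As $\theta\to0$, it tends to $h(\jmath\lambda)$ locally uniformly in $\re\lambda>0$. By Hurwitz's theorem it vanishes at some $\lambda$ near $-\jmath z_*$. Thus, for a fixed small $\theta$, $F$ satisfies the hypotheses of Lemma~\ref{ring}.

Finally, take $r$ copies of $\mathcal R_M$ with a common root, and join corresponding ring agents according to $\theta H$. Give the agents of the $l$th copy the gain $1+\eta D_{ll}$. The nonroot block of $\tL$ is $R_M\otimes I+I\otimes\theta H$. The characteristic polynomial thus contains the factor $F(s,\lambda)$ for every eigenvalue $\lambda$ of $R_M$, and Lemma~\ref{ring} applies.
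\end{proof}

\begin{remark}
The scheduled global protocols of \cite{source} are linear near the origin. Theorems~\ref{th1} and~\ref{th2} therefore apply to their local stability as well.
\end{remark}

\section{Scalable semi-global regulated state synchronization with a margin of optimal order}\label{semi}

\subsection{Protocol design}

Choose real coordinates with $A=\diag\{A_0,A_s\}$, where $A_s$ is Hurwitz and $A_0\in\R^{n_0\times n_0}$ has imaginary spectrum. By the real Jordan form we may assume
\[
A_0=S+Z,\qquad S\T=-S,\qquad SZ=ZS,\qquad Z^k=0 .
\]
Let $E=(I_{n_0}\ \ 0)$ and $B_0=EB$, so that $(A_0,B_0)$ is controllable. Fix $K$ such that $A-KC$ is Hurwitz. Following \cite{zdl}, for $\eps\in(0,1]$ put
\[
P_\eps=W_\eps^{-1},\qquad W_\eps=\int_0^\infty e^{-\eps t}e^{-A_0t}B_0B_0\T e^{-A_0\T t}\,dt .
\]
Then
\begin{equation}\label{are}
A_0\T P_\eps+P_\eps A_0-P_\eps B_0B_0\T P_\eps+\eps P_\eps=0,
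\end{equation}
and $A_0-B_0B_0\T P_\eps$ is Hurwitz.

The protocol divides its correction among $J$ separated time scales. Choose an integer $J\ge1$ and a number $\Lambda>k$. For $\alpha=(j,l)$ with $0\le j<J$ and $1\le l\le k$, define
\[
\gamma_\alpha=l\Lambda^j,\qquad h_\alpha=\frac1J\,\frac{l^{k-1}}{\prod_{1\le l'\le k,\;l'\ne l}(l-l')}.
\]
Let $\Gamma=\diag\{\gamma_\alpha\}$ and let $h$ be the row vector $(h_\alpha)$. Lagrange interpolation gives $h\mathbf 1=1$ and $h\Gamma^{-l}\mathbf 1=0$ for $1\le l<k$. The $\gamma_\alpha$ are distinct and the $h_\alpha$ are nonzero, so the rows $h(-\Gamma)^{1-l}$, $l=1,\dots,k$, are independent. Complete them, by rows that annihilate $\mathbf 1$, to an invertible matrix $Y$. Then $Y\mathbf 1$ is the first unit vector $\mathbf e_1$.

Put $\Omega=-Y\Gamma Y^{-1}$. For $2\le l\le k$, its $l$th row is $\mathbf e_{l-1}\T$. Let $\Omega_1$ be its first row and $\Omega_2$ its last $kJ-k$ rows. These matrices act on vectors made of blocks in $\R^{n_0}$, and $\D=d/dt-S$ acts on each block. The protocol of agent $i$ is
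\begin{equation}\label{plin}
\left\{\begin{aligned}
\dot{\hat x}_i&=A\hat x_i+B(\tL u)_i+K(\bar\zeta_i-C\hat x_i),\\
\dot\chi_i&=A_0\chi_i+B_0u_i+v_i,\\
\dot{\hat\chi}_i&=-\hat\chi_i+\big(\tL(\chi+A_0\chi+B_0u+v)\big)_i,\\
\D\phi_i^{l,1}&=\phi_i^{l-1,1},&&2\le l\le k,\\
\D\phi_i^{l,p}&=-\phi_i^{l,p}+\big(\tL(\phi^{l,p-1}+\phi^{l-1,p-1})\big)_i,&&2\le p\le l\le k,\\
\D w_i&=\Omega_2(\tL z)_i,\\
u_i&=-B_0\T P_\eps\chi_i,
\end{aligned}\right.
\end{equation}
where
\[
\phi_i^{1,1}=E\hat x_i-\hat\chi_i-\sum_{l=2}^kZ^{l-1}\phi_i^{l,1},\qquad z_i=\col(\phi_i^{1,1},\dots,\phi_i^{k,k},w_i),\qquad v_i=-\Omega_1z_i .
\]
Every transmitted signal is a linear function of the sender's controller state, so no instantaneous relaying is used. The order is
\begin{equation}\label{order}
n+n_0\big(kJ+1+k(k-1)/2\big).
\end{equation}

\begin{theorem}\label{th3}
Let Assumption~\ref{ass} hold. Protocol \eqref{plin} is scale-free for all $J\ge1$, $\Lambda>k$ and $\eps\in(0,1]$. There are a constant $c>0$, depending only on $(A,B,C)$ and $K$, and numbers $\Lambda_N$, depending only on $N$, such that
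\[
\delta_N\ge\frac{cJ}{N+J}\qquad\text{whenever }J=1\text{ or }\Lambda\ge\Lambda_N^2 .
\]
Under the same condition, fix a network in $\mathbb G^N$, stable rational actuators with $\|G_i-I\|_{H_\infty}<cJ/(N+J)$, and a compact set of initial states of the agents, exosystem, protocols and actuators. Then there is $\eps^*>0$ such that, for all $\eps\in(0,\eps^*]$, the saturated MAS achieves regulated state synchronization from that set.
\end{theorem}

With $J=1$, one protocol has a margin of order $1/N$ for all $N$ at once. Together, Theorems~\ref{th1} and~\ref{th3} solve Problem~\ref{p1}.

\begin{corollary}\label{cor}
Under Assumption~\ref{ass}, there are $c'>0$ and $n_*\ge n$, depending only on $(A,B,C)$, such that for all $N\ge2$ and $n_c\ge n_*$,
\[
c'\min\Big\{1,\frac{n_c}N\Big\}\le\delta^*(N,n_c)\le\min\Big\{1,\frac{\pi(n+n_c)}{N-1}\Big\}.
\]
\end{corollary}

\begin{proof}
Let $n_*$ be the order \eqref{order} for $J=1$. The choice $J=\lfloor n_c/n_*\rfloor\ge n_c/(2n_*)$ gives order at most $n_c$. Apply the two theorems.
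\end{proof}

\subsection{Robustness analysis}

We need two lemmas. Estimates like the first are familiar in the theory of \eqref{are} developed from \cite{zdl}. We prove the form that we use.

\begin{lemma}\label{gain}
There is $c_1>0$ such that, for $\eps\in(0,1]$,
\[
\trace(B_0\T P_\eps B_0)=n_0\eps,\qquad P_\eps\le c_1\eps I,\qquad\frac1{n_0}P_\eps\le\eps\frac{dP_\eps}{d\eps}\le c_1P_\eps .
\]
\end{lemma}

\begin{proof}
Multiply \eqref{are} by $W_\eps$ and take traces. Since $\trace A_0=0$, this gives the first identity, and hence $B_0B_0\T\le n_0\eps W_\eps$. The map $X\mapsto\int_0^\infty e^{-\eps t}e^{-A_0t}Xe^{-A_0\T t}dt$ preserves order. It sends $B_0B_0\T$ to $W_\eps$, and $W_\eps$ to $-W_\eps'$. Thus $W_\eps\le-n_0\eps W'_\eps$.

Up to constant factors independent of $x$ and $\eps$,
\[
x\T W_\eps x\asymp\int_0^\infty e^{-\eps t}\|e^{-Z\T t}x\|^2dt\asymp\sum_{l=0}^{k-1}\eps^{-2l-1}\|(Z\T)^lx\|^2 .
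\]
The first relation uses the orthogonality of $e^{St}$ and the positive definiteness of the controllability Gramian on a unit interval. The second follows by rescaling $t$ and using the equivalence of norms on polynomials of degree less than $k$. Consequently $W_\eps\ge I/(c_1\eps)$ and $W_{\eps/2}\le c_1W_\eps$ for some $c_1$. Since $\eps te^{-\eps t}\le e^{-\eps t/2}$, we get $-\eps W'_\eps\le c_1W_\eps$. Now use $P'_\eps=-P_\eps W'_\eps P_\eps$.
\end{proof}

The second lemma is the reason why several time scales help. A network can resonate strongly at a given frequency only if many of its $N$ eigenvalues belong to that time scale.

\begin{lemma}\label{resolvent}
For every $N$ there is $\Lambda_N>1$ with the following property. If $L\in\R^{N\times N}$ has nonpositive off-diagonal entries and nonnegative row sums, then
\[
\|(\jmath I+L)^{-1}\|_\infty\le\min\{2\pi+N/\pi,\ 9+a(L)\},
\]
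where $a(L)$ counts, with multiplicity, the eigenvalues of $L$ with modulus in $(1/\Lambda_N,\Lambda_N)$.
\end{lemma}

\begin{proof}
\emph{Step 1.} The matrix $\jmath I+L$ is strictly diagonally dominant, hence invertible. Let $(\jmath I+L)x=f$ with $\|f\|_\infty\le1$. Let $\mathcal K\subset\mathbb C$ be the convex hull of $0,x_1,\dots,x_N$, with support function $H(\varphi)=\max_{w\in\mathcal K}\re(e^{-\jmath\varphi}w)$.

On an interval where $x_i$ attains the maximum, the sign conditions give $\re(e^{-\jmath\varphi}(Lx)_i)\ge0$. Hence
\[
H'(\varphi)=\re(-\jmath e^{-\jmath\varphi}x_i)=\re\big(e^{-\jmath\varphi}((Lx)_i-f_i)\big)\ge-1 .
\]
On an interval where $0$ attains the maximum, $H'=0$. Therefore
\begin{equation}\label{mono}
H(\varphi)+\varphi\ \text{ is nondecreasing.}
\end{equation}

Now let $x$ be any vector satisfying \eqref{mono} with $\varrho:=\|x\|_\infty-2\pi>0$. Periodicity gives $H\ge\varrho$, so all vertices of $\mathcal K$ have modulus at least $\varrho$. If there are $V$ vertices, they divide a period into intervals of lengths $\ell_1,\dots,\ell_V$ on which $H''=-H\le-\varrho$. At distance $t$ from the right end of such an interval, $H'\ge-1+\varrho t$. Integrating over a period,
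\[
0\ge-2\pi+\frac\varrho2\sum_l\ell_l^2\ge-2\pi+\frac{2\pi^2\varrho}V .
\]
Thus $V\ge\pi\varrho$. Since $V\le N$, the first bound follows.

\emph{Step 2.} Suppose no $\Lambda_N$ exists. Then there are an integer $a$ and sequences $L_\nu,f_\nu,x_\nu$ as above, with $\nu\to\infty$, such that $\|x_\nu\|_\infty>9+a$ and $L_\nu$ has $a$ eigenvalues with modulus in $(1/\nu,\nu)$. The matrices $(I+tL_\nu)^{-1}$, $t>0$, are substochastic, and $x_\nu$ is bounded by Step 1. Along a subsequence, $(I+L_\nu)^{-1}\to M$, $f_\nu\to f$ and $x_\nu\to x$. The limit satisfies \eqref{mono} and
\begin{equation}\label{limit}
x+(\jmath-1)Mx=Mf .
\end{equation}
The eigenvalues of $M$ have nonnegative real parts, and at most $a$ of them differ from $0$ and $1$. The eigenvalue $1$, if present, is semisimple, because $M$ is substochastic.

For $0<t\le1$, the matrix $M(tI+(1-t)M)^{-1}=\lim_\nu(I+tL_\nu)^{-1}$ is substochastic. Its boundedness as $t\to0$ forces the eigenvalue $0$ of $M$, if present, to be semisimple. Its limit is then the spectral projection $\Pi$ onto the range of $M$. So $\Pi$ is substochastic, and $\Pi x=x$ by \eqref{limit}. In the row space of $\Pi$, the vectors $\mu$ with $\mu M=\mu$ form a subspace of codimension at most $a$.

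\emph{Step 3.} By Step 1, the polygon of $x$ has more than $3a$ vertices, all of modulus greater than $2$. Some sector of opening $2\pi/3$ contains $a+1$ of them, say $w_0,\dots,w_a$. Hence there is $\varphi$ with $\re(e^{-\jmath\varphi}w_l)>1$ for all $l$.

Choose $i$ with $x_i=w_l$, and let $\mu_l$ be row $i$ of $\Pi$. The equation $\mu_lx=w_l$ writes a nonzero vertex as a convex combination of $0$ and the $x_j$. Thus $\mu_l$ is a probability vector supported on $\{j:x_j=w_l\}$. These supports are disjoint, so the $\mu_l$ span a space of dimension $a+1$. By Step 2, some nonzero $\mu=\sum_l\beta_l\mu_l$ satisfies $\mu M=\mu$.

Normalize so that $\sum|\beta_l|=1$. Entrywise $|\mu|\le|\mu|M$, and comparison of the sums gives equality. Multiplying \eqref{limit} by $|\mu|$ gives $\jmath|\mu|x=|\mu|f$, which has modulus at most one. But $|\mu|x=\sum|\beta_l|w_l$ has modulus greater than one, a contradiction.
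\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3}]
Consider the linear loop and regard $\tilde u=\bar u-u$ as an input.

\emph{Step 1: cascade structure.} Put $\tilde\chi=\hat\chi-\tL\chi$ and $\tilde\phi^{l,p}=\phi^{l,p}-\tL^{p-1}\phi^{l,1}$. Then $\tilde\phi^{l,1}=0$ and
\[
\dot{\tilde\chi}=-\tilde\chi,\qquad\D\tilde\phi^{l,p}=-\tilde\phi^{l,p}+\tL(\tilde\phi^{l,p-1}+\tilde\phi^{l-1,p-1})\quad(p\ge2).
\]
This triangular system is stable and involves neither $\tilde u$ nor $\eps$. To study stability and transfer matrices we may therefore set these errors to zero.

Let $\bar e=\tilde x-\tL^{-1}\hat x$ and $f=EKC\bar e$. The vector $X=E\hat x-\tL\chi=\sum_{l=1}^kZ^{l-1}\phi^{l,1}$ satisfies $\D X=ZX+\tL(f-v)$. Since $Z^k=0$, it also satisfies $\D X=\D\phi^{1,1}+ZX$. Hence $\D\phi^{1,1}=\tL(f-v)$. Moreover $\D\phi^{l,l}=\tL\phi^{l-1,l-1}$ for $l\ge2$. Together with the equation for $w$, this says $\D z=\tL(\Omega z+\mathbf e_1f)$. With $\bar z=Y^{-1}z$ we obtain
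\begin{equation}\label{cascade}
\begin{aligned}
\dot{\bar e}&=(A-KC)\bar e+B\tilde u,\\
\D\bar z_\alpha&=-\gamma_\alpha\tL\bar z_\alpha+\tL f,\qquad v=\textstyle\sum_\alpha h_\alpha\gamma_\alpha\bar z_\alpha,\\
\dot\chi&=(A_0-B_0B_0\T P_\eps)\chi+v .
\end{aligned}
\end{equation}
This cascade is stable. It drives the component of $\tilde x$ belonging to $A_s$, which is stable too. Since $\tL$ is invertible, these variables determine the whole state. Thus the protocol is scale-free.

\emph{Step 2: the gain from $\tilde u$ to $u$.} Give stacked vectors the norm $\max_i\|x_i\|$. A block diagonal matrix then has the norm of its largest block, and a matrix acting on the agent index has norm at most $\|\cdot\|_\infty$. Let $T_1$ be the transfer matrix from $\tilde u$ to $v$, and $T_2$ the one from $v$ to $u$.

On the eigenspace of $S$ for $\jmath\omega$, the transfer matrix from $f$ to $v$ at $s=\jmath(\omega+\nu)$ is
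\begin{equation}\label{filter}
I-\sum_\alpha h_\alpha\,\jmath\nu(\jmath\nu I+\gamma_\alpha\tL)^{-1}.
\end{equation}
For $\nu\ne0$ apply Lemma~\ref{resolvent} to $\gamma_\alpha\tL/|\nu|$, after complex conjugation if $\nu<0$. For fixed $l$, the $J$ intervals $(|\nu|/(\gamma_\alpha\Lambda_N),\,|\nu|\Lambda_N/\gamma_\alpha)$ are disjoint. Together they contain the moduli of at most $N$ eigenvalues of $\tL$. The norm of \eqref{filter} is therefore at most $1+C_k(9J+N)/J$, where $C_k$ depends only on $k$. Summing over the orthogonal eigenspaces of $S$, we find that $T_1$ has norm at most $c_2(N+J)/J$ on the imaginary axis. Here $c_2$ depends only on $(A,B,C)$ and $K$.

For $V_i=\chi_i\T P_\eps\chi_i$, equation \eqref{are} and Lemma~\ref{gain} give
\begin{equation}\label{diss}
\dot V_i=-\eps V_i-\|u_i\|^2+2\chi_i\T P_\eps v_i\le-\|u_i\|^2+c_1\|v_i\|^2 .
\end{equation}
So $T_2$ has norm at most $\sqrt{c_1}$ for every $\eps$. By the maximum principle, both bounds hold in $\re s\ge0$.

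Put $c=1/(2c_2\sqrt{c_1})$ and $\Delta=\diag\{G_i-I\}$. If $\|G_i-I\|_{H_\infty}<cJ/(N+J)$, then $\Delta T_2T_1$ has norm at most $1/2$ in $\re s\ge0$. Hence $I-\Delta T_2T_1$ is invertible there, and the perturbed linear loop is stable.

\emph{Step 3: saturation.} In the linear loop, $v=v^0+T_1\tilde u$, $u=u^0+T_2v$ and $\tilde u=\bar u^0+\Delta u$, where the superscript marks responses to initial states. The responses $v^0$ and $\bar u^0$ do not depend on $\eps$. By \eqref{diss}, the squared $\Lt$ norm of $u_i^0$ is at most $V_i(0)\le c_1\|\chi_i(0)\|^2$.

Since $T_1\Delta T_2$ has norm at most $1/2$ at every frequency, the $\Lt$ norm of $v$ is bounded uniformly in $\eps$ and over the compact set. By \eqref{diss}, so is $\sup_tV_i(t)$. Lemma~\ref{gain} gives $\|u_i\|^2\le n_0\eps V_i$. For small $\eps$, the solution of the linear loop thus satisfies $\|u_i(t)\|\le1$ for all $t$. It is then also the solution of the saturated loop, and it converges to zero.
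\end{proof}

\begin{remark}
The constant $\pi$ in Theorem~\ref{th1} cannot be reduced. For single integrators with $u=-\bar\zeta$ we have $n+n_c=1$, and the first bound in Lemma~\ref{resolvent} gives $\delta_N\ge1/(N/\pi+2\pi+1)$. Directed edges are also essential. If $\tL$ is symmetric, \eqref{filter} has Euclidean norm at most $1+C_k$, and Step 2 gives a margin independent of $N$.
\end{remark}

\section{Scalable global regulated state synchronization in presence of saturation and unknown actuators}

We keep $A_0$, $B_0$, $E$, $K$ and $P_\eps$ from Section~\ref{semi}. The following protocol uses the partial-state observer of \cite{source}. The scheduled gain of that paper is replaced by a gain that decreases with the control energy already spent. With $\theta=1/(2n_0)$, let
\begin{equation}\label{pad}
\left\{\begin{aligned}
\dot{\hat x}_i&=A\hat x_i+B(\tL\sigma(u))_i+K(\bar\zeta_i-C\hat x_i),\\
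\dot\chi_i&=A_0\chi_i+B_0\sigma(u_i)+E\hat x_i-(\tL\chi)_i,\\
\dot r_i&=\|\sigma(u_i)\|^2,\\
u_i&=-\eps_i^{-\theta}B_0\T P_{\eps_i}\chi_i,\qquad\eps_i=1/(1+e^{r_i}).
\end{aligned}\right.
\end{equation}
The agents transmit $\chi_i$ and $\sigma(u_i)$. The order is $n+n_0+1$.

\begin{theorem}\label{th4}
Let Assumption~\ref{ass} hold, and suppose that the actuators \eqref{act} satisfy
\begin{equation}\label{pos}
G_i(\jmath\omega)+G_i(\jmath\omega)^*>0\quad\text{for every eigenvalue $\jmath\omega$ of $A$ on the imaginary axis.}
\end{equation}
Then \eqref{pad} achieves regulated state synchronization for every $N$, every network in $\mathbb G^N$ and all initial conditions. Moreover, $\hat x_i$, $\chi_i$ and $u_i$ tend to zero, and each $r_i$ has a finite limit. In particular, \eqref{pad} solves Problem~\ref{p2}.
\end{theorem}

Condition \eqref{pos} holds if $\|G_i-I\|_{H_\infty}<1$. No protocol can allow a larger ball, because of $G_i=0$. The condition also holds for $G_i=g_ie^{-s\tau_i}I$ with $g_i>0$, provided $\tau_i|\omega|<\pi/2$ at the frequencies in \eqref{pos}. For chains of integrators it thus allows all positive gains and all constant delays.

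\begin{proof}[Proof of Theorem~\ref{th4}]
Put $q_i=\sigma(u_i)$. The closed loop is a locally Lipschitz Volterra equation, so it has a unique local solution. All states obey linear equations driven by the bounded signals $q_i$, $\|q_i\|^2$, $G_iq_i$ and by $\bar u_i^0$. Hence the solution exists for all $t\ge0$.

The errors $\bar e=\tL\tilde x-\hat x$ and $e=E\tilde x-\chi$ satisfy
\begin{equation}\label{err}
\dot{\bar e}=(A-KC)\bar e+\tL B(\bar u-q),\qquad\dot e=(A_0-\tL)e+E\bar e+B_0(\bar u-q).
\end{equation}
This system is stable and does not contain the $\eps_i$. Therefore
\begin{equation}\label{l2}
\|\bar u\|_T+\|e\|_T\le c_*(1+\|q\|_T).
\end{equation}
Here and below, $c_*$ denotes constants that may depend on the network, the actuators and the solution, but not on time.

Define
\[
\eta_i=E\tilde x_i,\quad Q_i=\eps_i^{-\theta}P_{\eps_i},\quad V_i=\eta_i\T Q_i\eta_i,\quad p_i=-B_0\T Q_i\eta_i,\quad\mathcal D_i=\big(\eps_i+\tfrac\theta2\|q_i\|^2\big)V_i .
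\]
Suppose that the set $\mathcal I$ of agents with $r_i\to\infty$ is nonempty. Then
\[
\mathcal E(T)=\sum_{i\in\mathcal I}\int_0^T(\mathcal D_i+\|q_i\|^2)\,dt\to\infty .
\]
For $i\notin\mathcal I$ we have $q_i\in\Lt$. By \eqref{l2}, $\|q\|_T^2$, $\|\bar u\|_T^2$ and $\|e\|_T^2$ are $O(\mathcal E)$ as $T\to\infty$. Steps 1--3 derive the contradiction $\mathcal E=o(\mathcal E)$. In these steps we fix $i\in\mathcal I$ and drop the index.

\emph{Step 1: saturation and observer errors.} By Lemma~\ref{gain}, $\|Q\|\le c_1\eps^{1-\theta}\to0$ and $\theta Q\le\eps\,dQ/d\eps\le c_1Q$. Also $\dot\eps=-\eps(1-\eps)\|q\|^2$. Once $\eps\le1/2$,
\begin{equation}\label{Qdot}
\tfrac\theta2\|q\|^2Q\le-\dot Q\le c_1\|q\|^2Q .
\end{equation}
The earlier time interval contributes only constants to the integrals below. Equation \eqref{are} reads $A_0\T Q+QA_0=\eps^\theta QB_0B_0\T Q-\eps Q$. Hence
\begin{equation}\label{Vdot}
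\dot V\le-\mathcal D+\eps^\theta\|p\|^2-2p\T\bar u .
\end{equation}

We have $u-p=B_0\T Qe$. If $q\ne u$, then $\|q\|\ge1$, and so $\|p\|^2\le\|B_0\|^2\|Q\|V\le c_*\|Q\|\mathcal D$. In that case also $\|p-q\|\le\|p\|+2\|u-p\|$, because $\|u-q\|\le\|u\|$. Whether or not $q=u$, it follows that
\[
\|p-q\|^2\le c_*\|Q\|(\mathcal D+\|e\|^2).
\]
Since $\|Q\|\to0$ and $\mathcal E\to\infty$,
\begin{equation}\label{pq}
\|p-q\|_T^2=o(\mathcal E),\qquad\|p\|_T^2=O(\mathcal E).
\end{equation}

\emph{Step 2: the control concentrates at the frequencies of $A_0$.} The vector $\mu=Q\eta$ satisfies
\[
\dot\mu=-A_0\T\mu+f,\qquad f=\dot Q\eta-\eps Q\eta-\eps^\theta QB_0p+QB_0\bar u .
\]
By \eqref{Qdot} and $\|q\|^2\le m$,
\[
\|\dot Q\eta\|^2\le\|\dot Q\|\,\eta\T(-\dot Q)\eta\le c_1^2\|q\|^4\|Q\|V\le c_*\|Q\|\mathcal D .
\]
Also $\|\eps Q\eta\|^2\le\|Q\|\mathcal D$. Thus $\|f\|^2\le c_*\|Q\|(\mathcal D+\|p\|^2+\|\bar u\|^2)$, and $\|f\|_T^2=o(\mathcal E)$.

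Let $\Phi(s)=\det(sI+A_0\T)/(s+1)^{n_0}$. The matrix $\Phi(s)(sI+A_0\T)^{-1}$ is stable and strictly proper, and $p=-B_0\T\mu$. So $\|\Phi p\|_T\le c_*(1+\|f\|_T)$. With \eqref{pq} this gives
\begin{equation}\label{narrow}
\|\Phi q\|_T^2=o(\mathcal E).
\end{equation}

\emph{Step 3: the adaptation stays bounded.} The zeros of $\Phi$ are exactly the eigenvalues of $A_0$, and $\Phi(\infty)=1$. The function $G(\jmath\nu)$ is bounded and continuous. By \eqref{pos}, there are $\gamma,\gamma'>0$ with
\[
G(\jmath\nu)+G(\jmath\nu)^*\ge\big(\gamma-\gamma'|\Phi(\jmath\nu)|^2\big)I\qquad(\nu\in\R).
\]
Apply Parseval's identity to $q$ truncated at time $T$. Since $q$ is bounded, the response of $\Phi$ to the truncated signal after time $T$ has energy bounded independently of $T$. By causality,
\[
2\int_0^Tq\T(Gq)\,dt\ge\gamma\|q\|_T^2-\gamma'\|\Phi q\|_T^2-c_* .
\]
Now \eqref{pq}, \eqref{narrow} and $\bar u^0\in\Lt$ give $2\int_0^Tp\T\bar u\,dt\ge\gamma\|q\|_T^2-o(\mathcal E)$. Integrate \eqref{Vdot}, using $V\ge0$ and $\eps^\theta\to0$:
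\[
\int_0^T(\mathcal D+\gamma\|q\|^2)\,dt\le o(\mathcal E).
\]
Summing over $\mathcal I$ gives $\mathcal E=o(\mathcal E)$, a contradiction. Hence all $r_i$ converge, and $q\in\Lt$.

\emph{Step 4: convergence.} We now have $\bar u\in\Lt$, so $\bar e\to0$ and $e\to0$ by \eqref{err}. Each $\eps_i$ has a positive limit, so $Q_i\to Q_i^\infty>0$.

Suppose $\|\eta_i(t_\nu)\|\ge a>0$ along a sequence $t_\nu\to\infty$. We have $\dot\eta_i=A_0\eta_i+B_0\bar u_i$ with $\bar u_i\in\Lt$. Along a subsequence there is thus a unit vector $\eta_*$ such that
\[
\frac{\eta_i(t_\nu+t)}{\|\eta_i(t_\nu)\|}\to e^{A_0t}\eta_*,\qquad\frac{u_i(t_\nu+t)}{\|\eta_i(t_\nu)\|}\to-B_0\T Q_i^\infty e^{A_0t}\eta_*,
\]
uniformly for $t\in[0,1]$. The pair $(B_0\T P_\eps,A_0)$ is observable, since $A_0$ has imaginary spectrum and $A_0-B_0B_0\T P_\eps$ is Hurwitz. The last limit is therefore not identically zero. As $\|\sigma(u)\|\ge\min\{1,\|u\|\}$, the integrals $\int_{t_\nu}^{t_\nu+1}\|q_i\|^2dt$ stay bounded away from zero. This contradicts $q_i\in\Lt$.

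Hence $\eta_i\to0$. The remaining component of $\tilde x_i$ is the state of a stable system with an $\Lt$ input, so $\tilde x_i\to0$. The claims for $\hat x_i$, $\chi_i$ and $u_i$ follow from $\bar e\to0$ and $e\to0$.
\end{proof}

\begin{remark}
Protocol \eqref{pad} escapes Theorem~\ref{th1} because its limiting gains depend on the network and on the solution. Theorem~\ref{th4} asserts global convergence. It does not assert exponential stability at every value of $r_i$, or a rate independent of the network.
\end{remark}

\section{Numerical Example}

Consider the triple integrator with position output used in \cite{source}, with either partial-state protocol of that paper. Near the origin both are linear, with a stabilizing feedback $-B\T P$, and
\[
p(s,\lambda,1)=(s+\lambda)^3\det(sI-A+BB\T P)\det(sI-A+KC).
\]
Also $p(s,\lambda,0)=s^3\det(sI-A_c(\lambda))$. For a common actuator gain $g\in(1/2,1)$, the lowest-degree part of $p$ is therefore
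\[
U_0\big(g(s+\lambda)^3+(1-g)s^3\big).
\]
With $\varrho=((1-g)/g)^{1/3}$, two of the slow roots are $s=-\lambda/(1-\varrho e^{\pm\jmath\pi/3})+o(\lambda)$. They are rotated away from $-\lambda$ by the angle $\alpha=\arctan(\sqrt3\varrho/(2-\varrho))$. By \eqref{sector}, a ring network with small weights is exponentially unstable as soon as $\alpha>\pi/(N-1)$, whatever $P$ and $K$ are. Evaluating this condition gives the following sizes.

\begin{center}
\begin{tabular}{c|c|c}
loss of actuator gain&$\alpha$ (rad)&agents sufficient for instability\\ \hline
$10\%$&$0.501$&$8$\\
$1\%$&$0.207$&$17$\\
$0.1\%$&$0.091$&$36$
\end{tabular}
\end{center}

The margin of that design is thus $O(N^{-3})$. Protocol \eqref{plin} with $k=3$, $J=1$, $\Gamma=\diag\{1,2,3\}$ and $h=(\tfrac12,-4,\tfrac92)$ has a margin of order $1/N$, the best rate for any fixed linear protocol. The adaptive protocol \eqref{pad} has seven states per agent and uses
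\[
u_i=-\eps_i^{-1/6}\begin{pmatrix}\eps_i^3&3\eps_i^2&3\eps_i\end{pmatrix}\chi_i .
\]
By Theorem~\ref{th4}, it synchronizes the saturated agents globally on every network in every $\mathbb G^N$, for arbitrary unknown positive gains and constant input delays.

\end{document}
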